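\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\W}{\mathsf{W}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\oo}{\mathbf{o}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Unif}{Unif}

\title{A Direct Hardness Proof for Optimal Transport\\ between Probabilistic Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ciotinga and Choi that the $\infty$-Wasserstein distance between probabilistic circuits (PCs) is coNP-hard to compute, even for deterministic, structured-decomposable circuits over Boolean variables. The circuits are written in closed form from a 3-CNF formula, and the only outside result used is the NP-completeness of 3SAT. The original statement leaves the $\infty$-Wasserstein distance undefined. We treat both the distance implicit in the original proof sketch and the usual bottleneck distance for the Hamming or Euclidean metric. The argument for the latter also applies to every finite order $p$, which answers a question of the same authors. Lastly, we show that the remaining interpretation, the bottleneck distance for the maximum norm, is not coNP-hard unless $\mathrm{NP}=\mathrm{RP}$.
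\end{abstract}

\section{Introduction}

A Wasserstein distance compares two probability distributions by the least cost of moving the mass of one onto the other. For distributions given as tables, this is a problem of polynomial size. For succinctly described distributions, the number of points to be matched can be exponential in the input length.

Probabilistic circuits (PCs) are succinct descriptions designed for efficient inference \citep{choi}. Under suitable structural conditions, even some comparisons between two circuits, such as the Kullback--Leibler divergence, take polynomial time \citep{vergari}. \citet[Theorem~1, restated in Appendix~B.1]{cc} state that the $\infty$-Wasserstein distance is an exception: it remains coNP-hard under determinism and structured decomposability. Their argument rests on a hardness result for ordered binary decision diagrams (OBDDs) and a translation of OBDDs into PCs. They also ask whether the distance of a fixed finite order is hard.

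This paper (i) proves the theorem directly from 3SAT and (ii) determines for which meanings of the distance it holds. For (i), we use the distribution of the literal occurrences that a random truth assignment falsifies. It is a product of two-point distributions, so it is already a circuit of the required kind (Section~\ref{sec:hard}). For (ii), the proof covers all combinations of transport order and $\ell_q$ ground norm but one, and that one has a randomized polynomial-time algorithm (Section~\ref{sec:easy}).

\section{Preliminaries}

We identify a point $\x\in\{0,1\}^n$ with the set of its coordinates that equal $1$. We write $\delta_{\x}$ for a point mass and $\Unif$ for the uniform distribution on a finite set. The Hamming distance is $d(\x,\y)=|\x|+|\y|-2|\x\cap\y|$. On the Boolean cube, $\norm{\x-\y}_q=d(\x,\y)^{1/q}$ for $q<\infty$, while $\norm{\x-\y}_\infty$ is the indicator of $\x\ne\y$.

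\paragraph{Wasserstein Distances}
A \emph{coupling} of distributions $P$ and $Q$ on $\{0,1\}^n$ is a distribution $\gamma$ on pairs $(\x,\y)$ with marginals $P$ and $Q$. For $p,q\in[1,\infty]$, each rational or infinite, let
\[
\W_{p,q}(P,Q)=\min_{\gamma}\,\bigl\lVert\,\norm{\x-\y}_q\,\bigr\rVert_{L^p(\gamma)} .
\]
The minimum is over couplings, and the $L^\infty(\gamma)$ norm is the maximum over the support of $\gamma$. For finite $p$, the distance $\W_p$ of \citet{cc} is $\W_{p,p}$. They give no separate definition of $\W_\infty$, and there are three natural candidates.
\begin{enumerate}
\item[(a)] The least expected $\ell_\infty$ cost, $\W_{1,\infty}=\min_\gamma\Pr_\gamma[\x\ne\y]$, which is the total variation distance. This reading fits their proof sketch, where a common satisfying assignment is detected by the distance differing from $1$.
\item[(b)] The bottleneck distance $\W_{\infty,q}$ with $q<\infty$. This is the usual $\infty$-Wasserstein distance for the Hamming ($q=1$) or Euclidean ($q=2$) metric.
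\item[(c)] The bottleneck distance $\W_{\infty,\infty}$, which is the limit of $\W_{p,p}$ as $p\to\infty$.
\end{enumerate}

\paragraph{Probabilistic Circuits}
We use the standard model \citep{choi}, with rational parameters written in binary.

\begin{defn}[Probabilistic circuit]
A PC is a rooted directed acyclic graph whose leaves are univariate distributions and whose internal nodes compute products or convex combinations (sums) of their children. The \emph{scope} of a node is the set of variables at or below it. The PC is \emph{smooth} if the children of each sum have equal scopes, \emph{decomposable} if the children of each product have disjoint scopes, and \emph{deterministic} if the children of each sum have disjoint supports.
\end{defn}

As in \citet{cc}, all PCs are smooth and decomposable. A \emph{vtree} is a full binary tree whose leaves are the variables. A PC \emph{respects} a vtree if each product node has two children and splits its scope as some node of the vtree does. Such a PC is \emph{structured-decomposable}, and two PCs respecting the same vtree are \emph{compatible}.

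\section{Hardness of Optimal Transport between Circuits}\label{sec:hard}

The following statement contains the theorem of Ciotinga and Choi, with both of its structural restrictions, under readings (a) and (b).

\begin{thm}\label{thm:main}
Fix $p,q\in[1,\infty]$, not both infinite. It is coNP-hard to compute $\W_{p,q}$ between two deterministic, structured-decomposable PCs over $n$ Boolean variables. For $q<\infty$, one may further require that the circuits are compatible and that one of them is uniform on $n/3$ listed points.
\end{thm}

The reduction is many-one: a formula is unsatisfiable exactly when one distance equals an explicit value. Taking $p=q<\infty$ shows that $\W_p$ is hard for every finite $p$, even between a PC and an empirical distribution. We give the construction next and verify it in Appendix~\ref{app:main}.

\subsection{From a Formula to a Circuit}

Let $\varphi$ be a CNF formula with $m$ clauses of three literals each, repetitions allowed. We use $n=3m$ coordinates, one for each occurrence of a literal. The \emph{block} $\bb_j$ consists of the three occurrences in clause $j$. For a variable $v$ appearing in $\varphi$, let $\oo_v^+$ and $\oo_v^-$ be the sets of its positive and negative occurrences.

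\begin{defn}[Occurrence distributions]\label{def:occ}
The distributions on $\{0,1\}^n$ associated with $\varphi$ are
\begin{align*}
U&=\prod_v \Unif\{\oo_v^+,\oo_v^-\},
&V&=\prod_{j=1}^m\Unif\{\y:\y\subsetneq\bb_j\},\\
U_0&=\tfrac1m\,U+\bigl(1-\tfrac1m\bigr)\,\delta_\emptyset,
&B&=\Unif\{\bb_1,\dots,\bb_m\}.
\end{align*}
The factor of $U$ indexed by $v$ has scope $\oo_v^+\cup\oo_v^-$, and the factor of $V$ indexed by $j$ has scope $\bb_j$.
\end{defn}

Choosing a truth value for $v$ amounts to choosing which of $\oo_v^+$ and $\oo_v^-$ is false. Thus $U$ is the law of the set of occurrences falsified by a uniformly random assignment, and
\begin{equation}\label{eq:key}
\varphi\text{ is unsatisfiable}\iff\text{every }\x\in\supp U\text{ contains a block.}
\end{equation}
When $q=\infty$, we test this condition by comparing $U$ with $V$, which is supported on the sets containing no block. When $q<\infty$, we compare $U_0$ with $B$ and try to move each set to a block inside it. The heavy atom at $\emptyset$ makes the marginal constraints harmless: the other sets are together too light to overfill any block, and $\emptyset$ supplies whatever mass is missing.

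\subsection{Relation to Earlier Hardness Proofs}

The sketch of \citet{cc} cites the NP-hardness of deciding whether two OBDDs have a common satisfying assignment \citep[Lemma~8.14]{meinel} and then converts the OBDDs into PCs. Their appendix begins a different reduction, from DNF equivalence. It ends once the supports of the circuits are identified, and those circuits need not be deterministic.

Our case $q=\infty$ keeps the idea of their sketch, namely that the distance detects disjoint supports. Giving each occurrence its own coordinate, and enforcing consistency and the clauses separately, is also not new. It is the classical device for decision diagrams, which to our knowledge goes back to \citet{fortune}. The simplification is that each of the two conditions is the support of a product of small uniform distributions. No decision diagram, intermediate hardness lemma, or conversion into a normalized circuit is needed.

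Reading (a) can also be approached through total variation. \citet{bhatt} prove \#P-hardness already for two product distributions, which are compatible, whereas $U$ and $V$ in general are not. Their conclusion is stronger in these respects, but its proof passes through two counting problems and a perturbation argument with two oracle calls. \citet{feng} prove \#P-hardness for mixtures of subcubes, without requiring determinism.

Our case $q<\infty$ uses two familiar ideas. \citet{frances} reduce 3SAT to the covering radius of a code, that is, to finding a point far from all listed points. They need a gadget to force that point to encode an assignment, which here is done by the support of $U$. The atom at $\emptyset$ is the textbook dummy source of transportation problems. For finite $p$ and the Euclidean norm, \citet{taskesen} prove \#P-hardness between the uniform distribution on the Boolean cube and a two-point distribution. Their two points encode knapsack weights and are not Boolean. We know of no earlier proof of the case $q<\infty$ with both circuits over Boolean variables.

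\section{Tractability of the Remaining Case}\label{sec:easy}

Theorem~\ref{thm:main} does not cover reading (c). Under that reading the original statement is false, unless $\mathrm{NP}=\mathrm{RP}$.

\begin{prop}\label{prop:easy}
For smooth, decomposable PCs over Boolean variables, $\W_{\infty,\infty}$ can be computed in randomized polynomial time with one-sided error. It is therefore not coNP-hard unless $\mathrm{NP}=\mathrm{RP}$.
\end{prop}

This distance records only whether the two distributions are equal. Equality can be checked by the random evaluation test of \citet{blum}, which \citet{darwiche} adapted to decomposable, deterministic logical circuits. Appendix~\ref{app:easy} gives the details for PCs. The proposition plays no part in the proof of Theorem~\ref{thm:main}.

\section{Conclusion}

We derived the hardness of optimal transport between deterministic, structured-decomposable PCs from one encoding of a 3-CNF formula. The proof applies to every $\W_{p,q}$ except $\W_{\infty,\infty}$, where randomization suffices. For finite $p$ the gap in our reduction can be exponentially small, so it does not address approximation within a constant factor.

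\appendix
\section{Proofs}

\subsection{Hardness Proof of the Wasserstein Distances between Circuits}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We reduce from unsatisfiability of a 3-CNF formula $\varphi$, which is coNP-complete \citep{cook}, using the distributions of Definition~\ref{def:occ}.

\paragraph{Case 1: $q=\infty$ and $p<\infty$}
Here $\W_{p,\infty}^p(U,V)=\min_\gamma\Pr_\gamma[\x\ne\y]$, and $\supp V$ consists of the sets containing no block. If $\varphi$ is unsatisfiable, the supports of $U$ and $V$ are disjoint by \eqref{eq:key}, so the distance is $1$. Otherwise the supports share a point, and the independent coupling shows that the distance is less than $1$.

\paragraph{Case 2: $q<\infty$}
By adding $O(m)$ always-true clauses of the forms $(v\vee v\vee\neg v)$ and $(v\vee\neg v\vee\neg v)$, we may assume that $m\ge4$ and that $|\oo_v^+|=|\oo_v^-|$ for all $v$. Every $\x\in\supp U$ then has size $k=n/2\ge6$, so
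\[
d(\emptyset,\bb_j)=3,\qquad
d(\x,\bb_j)=k+3-2|\x\cap\bb_j|\;
\begin{cases}
=k-3&\text{if }\bb_j\subseteq\x,\\
\ge k-1&\text{otherwise.}
\end{cases}
\]
Put $r(\emptyset)=3$ and $r(\x)=k-3$ for $\x\in\supp U$. Every coupling of $U_0$ and $B$ satisfies $d(\x,\y)\ge r(\x)$ on its support. Hence
\[
\W_{p,q}(U_0,B)\ \ge\ \tau:=\lVert r^{1/q}\rVert_{L^p(U_0)},
\]
and $\tau$ depends only on $m$, $p$ and $q$.

If $\varphi$ is unsatisfiable, use \eqref{eq:key} to send the mass of each $\x\in\supp U$ to a block inside $\x$. This moves mass $1/m$ in total, so no block receives more than its share $1/m$. Fill the remaining shares from $\emptyset$. The resulting coupling has $d(\x,\y)=r(\x)$ on its support, so the distance equals $\tau$.

If $\varphi$ is satisfiable, some $\x\in\supp U$ contains no block. Every coupling moves its positive mass by Hamming distance at least $k-1$, whereas $\max r=k-3$. The distance therefore exceeds $\tau$, whether $p$ is finite or infinite.

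\paragraph{The circuits}
A point mass is a product of univariate indicators, and this product can be bracketed along any vtree. A uniform distribution on listed distinct points is a smooth, deterministic sum of point masses, so it too can respect any vtree on its scope. This covers $B$ and each factor of $U$ and $V$. Joining the factors by binary product nodes, and their vtrees in the same way, gives deterministic, structured-decomposable PCs for $U$ and $V$. In Case~2, build $\delta_\emptyset$ and $B$ on the vtree of $U$. Then $U_0$ and $B$ are compatible, and the root sum of $U_0$ is deterministic because $\emptyset\notin\supp U$. All the circuits have $O(m^2)$ edges and are constructed in polynomial time.
\end{proof}

\paragraph{Remark on precision}
In the main cases, the tests for unsatisfiability are $\W_{1,\infty}=1$, $\W_{\infty,q}^q=k-3$, and $\W_{p,p}^p=9/2-6/m$. In general, let $\varphi$ be satisfiable. For finite $p$, the $p$-th power of the distance differs from its test value by at least $4^{-n}$ in Case~1, and by at least $2^{-n}m^{-1}\bigl((k-1)^{p/q}-(k-3)^{p/q}\bigr)$ in Case~2. For $p=\infty$, the distance differs from $\tau$ by at least $(k-1)^{1/q}-(k-3)^{1/q}$. Thus $O(n)$ bits of the distance always suffice.

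\subsection{Proof of Tractability for the Maximum-Norm Bottleneck Distance}\label{app:easy}

\begin{proof}[Proof of Proposition~\ref{prop:easy}]
A coupling supported on the diagonal exists exactly when $P=Q$. So $\W_{\infty,\infty}(P,Q)$ is $0$ if $P=Q$ and $1$ otherwise.

Replace each leaf distribution $f$ on coordinate $i$ by the polynomial $f(0)(1-t_i)+f(1)t_i$. By decomposability, each circuit now computes a multilinear polynomial that agrees with its distribution on $\{0,1\}^n$. A multilinear polynomial is determined by these values, so $P=Q$ exactly when the two polynomials coincide. Compare their values at a uniformly random point of $\{1,\dots,2n\}^n$. By the Schwartz--Zippel lemma \citep{schwartz}, a nonzero polynomial of total degree at most $n$ vanishes at such a point with probability at most $1/2$. The test thus has one-sided error, which repetition reduces.

The evaluation uses numbers of polynomial length. By induction, a node whose scope has size $s$ takes a value of magnitude at most $(2n)^s$. The children of a product node share no descendants, because their scopes are disjoint. So, again by induction, the denominator at a node divides the product of the denominators of the parameters at or below it.

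Consequently, coNP-hardness, even under Turing reductions, would give $\mathrm{NP}\subseteq\mathrm{BPP}$. This inclusion implies $\mathrm{NP}=\mathrm{RP}$ \citep{ko}.
\end{proof}

\end{document}
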